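# Beyond Total Variation: A Fourth-Root Barrier for Kernel Summaries of Conformal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The p-values of a split conformal predictor define a credal set with a nested structure. Chau et al. (2026) used this structure to evaluate several uncertainty measures in linear time after sorting, including maximum mean imprecision (MMI) under total variation. We determine how far this tractability extends when a kernel describes the similarity between labels. With $K$ labels and $n$ calibration examples, kernel MMI can be approximated within a factor $O((\log n)^{1/4})$ using $O(K^2)$ operations. Under the Exponential Time Hypothesis, the exponent $1/4$ is optimal among polynomial-time algorithms. The lower bound holds for the Gaussian kernel, and even for deciding which of two inputs is more uncertain. We also determine the cost of higher accuracy: for $1/6\le\theta<1/4$, the ratio $(\log n)^\theta$ takes time $K^{(\log n)^{1-4\theta\pm o(1)}}$. The hard credal sets are built from restrictions of low-degree polynomials to hyperplanes in general position.

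## 1 INTRODUCTION

Split conformal prediction (CP) uses $n$ calibration examples to attach a p-value $\pi_x(y)$ to every label $y$ at an input $x$ (Vovk et al., 2005). After normalisation, this *contour* determines a *core* of compatible label distributions (Cella and Martin, 2022). The extent of the core can then be used to rank inputs by uncertainty.

Chau et al. (2026) showed that several such scores are cheap to compute. The core is generated by a chain of nested prediction regions, so generalised Hartley nonspecificity, entropy imprecision and total-variation MMI each take one pass through the sorted contour.

These scores ignore how labels are related. Hesitating between two breeds of dog counts as much as hesitating between a dog and a truck. In regression, the same authors prove that discarding the geometry of the responses can make every summary constant, and they propose studying summaries that retain it. MMI can retain geometry through its test functions, for which Lipschitz balls and kernel balls are the standard choices (Chau et al., 2025). We therefore ask: *Does the nested structure keep MMI tractable once it sees the geometry of the labels?*

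For Lipschitz test functions it does, up to a factor of two. For kernels, under a standard complexity assumption, no constant factor is attainable in polynomial time, and the best factor is governed by the calibration size.

**Contributions.** We establish three results.

**First**, integrating diameters along the path of prediction regions approximates kernel MMI within $O(\sqrt{\log n})$. An explicit example shows that no summary of this path of diameters does better.

**Second**, we give an algorithm with ratio $O((\log n)^{1/4})$ whose cost is linear in the size of the kernel matrix. Larger budgets improve the ratio, down to $1+\varepsilon$ in quasi-polynomial time.

**Third**, and mainly, we prove a matching lower bound under the Exponential Time Hypothesis (ETH). It determines the best polynomial-time ratio up to a factor $O(\log\log n)$. It also shows that the algorithm's trade-off between time and accuracy is essentially optimal for ratios down to $(\log n)^{1/6}$.

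## 2 PRELIMINARIES

**Notation.** The label space $\mathcal Y$ has $K$ elements, the calibration size is $n\ge2$, and logarithms are binary. We write
$$L:=\lceil\log(n+1)\rceil+1,\qquad \operatorname{osc}_A h:=\max_Ah-\min_Ah .$$
Subscripts on $O(\cdot)$ list the parameters on which the constant may depend.

### 2.1 Split conformal contours

Given calibration scores $s_1,\dots,s_n$, the conformal p-value is
$$\pi_x(y)=\frac{1+|\{i:s_i\ge s(x,y)\}|}{n+1}.$$
Normalisation raises the value at one maximiser $y^\star$ to one. The regions $C_t:=\{y:\pi_x(y)>t\}$, $0\le t<1$, are nested and contain $y^\star$.

Every vector with entries in $\{1/(n+1),\dots,1\}$ and maximum one is such a contour, and a single calibration set realises all of them. To see this, use the score $1-\hat f_y(x)$ and put $\epsilon=1/(K(n+1))$. Let the calibration examples have true-label probabilities $\epsilon,2\epsilon,\dots,n\epsilon$. A label with predicted probability $(r-\frac12)\epsilon$ then has p-value $r/(n+1)$. Giving the remaining probability to $y^\star$ makes its p-value one.

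### 2.2 Credal cores and maximum mean imprecision

The contour induces the upper probability $\overline{\mathbb P}_x(A)=\max_{y\in A}\pi_x(y)$ and the lower probability $\underline{\mathbb P}_x(A)=1-\overline{\mathbb P}_x(A^c)$. The core $\mathcal M_x$ consists of the distributions dominated by $\overline{\mathbb P}_x$. The sets $C_t$ are its imprecise highest density regions (IHDRs; Caprio et al., 2025; Chau et al., 2026).

**Definition 2.1 (MMI; Chau et al., 2025).** For a bounded class $\mathcal H$ of functions on $\mathcal Y$, $\operatorname{MMI}_{\mathcal H}(x)$ is the supremum over $h\in\mathcal H$ of the difference between the Choquet integrals of $h$ under $\overline{\mathbb P}_x$ and $\underline{\mathbb P}_x$.

The upper and lower probabilities of $A$ are the lengths of $\{t:C_t\cap A\neq\emptyset\}$ and $\{t:C_t\subseteq A\}$. Fubini's theorem therefore gives
$$\operatorname{MMI}_{\mathcal H}(x)=\sup_{h\in\mathcal H}\int_0^1\operatorname{osc}_{C_t}h\,dt. \tag{1}$$

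For a positive semidefinite kernel $\kappa(y,y')=\langle\phi(y),\phi(y')\rangle$, *kernel MMI* uses the functions $\langle w,\phi(\cdot)\rangle$ with $\|w\|\le1$. We denote it by $M(x)$, or simply $M$. Exchanging the maximisations in (1) gives
$$M=\max_{y_t,\,y'_t\in C_t}\Big\|\int_0^1\big(\phi(y_t)-\phi(y'_t)\big)\,dt\Big\|, \tag{2}$$
where the selections $t\mapsto y_t,y_t'$ are measurable. For uniform $t$, the possible laws of $y_t$ are exactly the members of $\mathcal M_x$ (Chau et al., 2026, Proposition 3.3). Thus $M$ is the diameter of the core in maximum mean discrepancy.

### 2.3 Approximation and ranking

Algorithms are deterministic and receive $n$, the contour and a rational kernel matrix. For the Gaussian kernel they receive rational label embeddings instead. Running times suppress a polynomial in the bit length of the input numbers.

**Definition 2.2.** Let $R\ge1$. An *$R$-approximation* returns $\widehat M$ with $M/R\le\widehat M\le M$. An *$R$-ranking algorithm* receives two contours with the same labels, kernel and $n$, and selects one. It must select $x$ over $x'$ whenever $M(x)>R\,M(x')$.

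Comparing two $R$-approximations gives an $R$-ranking algorithm, so lower bounds for ranking also apply to approximation. We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma (Impagliazzo et al., 2001).

**Assumption 2.3 (ETH).** For some $\delta>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\delta N})$.

## 3 FROM NESTED REGIONS TO A COMPUTATIONAL THRESHOLD

### 3.1 Summaries along the IHDR path

Chau et al. (2026) express several measures as integrals of a size penalty along the IHDR path. The geometric counterpart integrates the diameter. Measure distances by $\sup_{h\in\mathcal H}|h(y)-h(y')|$ and set
$$W:=\int_0^1\operatorname{diam}C_t\,dt.$$
For event indicators, $W$ is the second-largest p-value, which equals total-variation MMI.

**Proposition 3.1 (Integrated diameter).**

(a) For the 1-Lipschitz functions from a finite metric space to $[0,1]$, $W/2\le\operatorname{MMI}_{\mathcal H}\le W$.

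(b) For every kernel, $W/(2\sqrt L)\le M\le W$.

(c) Any $R$-approximation of $M$ that depends only on the contour and the map $t\mapsto\operatorname{diam}C_t$ has $R\ge\sqrt{L-2}/8$.

The p-values span about $L$ dyadic scales, and each scale contributes one vector to (2). Diameters record the lengths of these vectors but not whether they can be aligned.

### 3.2 A fourth-root algorithm

To detect alignment, we evaluate the integral in (1) at test functions built from $s$ labels. We return the best value found, or a rescaled path integral if that is larger.

**Theorem 3.2 (Upper bound).** For every integer $s\ge1$, kernel MMI has an $R$-approximation using $O(s(2K)^{s+1})$ arithmetic operations, where
$$R^2=1+\min\big\{8\sqrt{L/s},\;64L/s\big\}.$$
If $\kappa(y,y)\le1$ for all $y$, its additive error is at most $8/\sqrt s$.

Taking $s=1$ gives ratio $3L^{1/4}$ with $O(K^2)$ operations. Taking $s=\lceil32L/\varepsilon\rceil$ gives ratio $1+\varepsilon$ in time $K^{O(L/\varepsilon)}$.

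### 3.3 A matching lower bound

**Theorem 3.3 (Lower bound).** Under ETH there is a constant $c>0$ with the following property. Fix $n$ and $R\ge1$ such that
$$E:=\frac{\min\{L/R^4,\ \sqrt L/R\}}{(\log L)^4}\ \ge\ \frac1c .$$
Then no $R$-ranking algorithm for calibration size $n$ runs in time $O(K^{cE})$. This holds for input numbers of bit length $O_n(1)$, and also for the Gaussian kernel of bandwidth one.

Because $n$ is fixed in the theorem, an algorithm gains nothing by spending arbitrary time as a function of the calibration size.

**Corollary 3.4 (Threshold and trade-off).** Assume ETH.

(a) If $R(n)=o(L^{1/4}/\log L)$, no $R(n)$-ranking algorithm runs in time $f(n)K^{O(1)}$, for any function $f$.

(b) Fix $\theta\in[1/6,1/4)$ and let $R=L^\theta$. For both ranking and approximation, the best exponent of $K$ in the running time is $\Omega(L^{1-4\theta}/(\log L)^4)$ and $O(L^{1-4\theta})$ as $n\to\infty$.

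### 3.4 Constructing the hard cores

For finite, possibly empty sets $S_1,\dots,S_k$ of unit vectors, define
$$V:=\max\big\{\|v_1+\dots+v_k\|:v_i\in S_i\cup\{0\}\big\}.$$
A conformal core can encode this problem with one set at each dyadic scale.

**Lemma 3.5 (Encoding by scales).** Let $k=L-2$ and $\phi(y^\star)=0$. For each $i$ and $v\in S_i$, create a label with feature $2^{i-k}v$ and p-value $2^{k-i}/(n+1)$. Allow any number of further labels with feature norm at most one and p-value $1/(n+1)$. Then
$$V/2\le(n+1)M\le2V+2 .$$

The main work is to create a large gap in $V$. The following reduction is unconditional.

**Theorem 3.6 (Gap construction).** There is an absolute constant $C$ with the following property. Let $q$ be prime, let $d=44\sigma$ with $\sigma\ge2$ a power of two, and let $k$ be a positive integer. Suppose
$$kd\le q^2,\qquad d^2\log q\le q .$$
A 3-CNF formula with at most $N$ clauses can be converted, in time $O_q(2^{CN(\log q)^3/d})$, into sets $S_1,\dots,S_k$ of unit vectors with entries in $\{0,q^{-5}\}$ such that
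$$V\ge k/\sqrt q\ \text{ if it is satisfiable},\qquad V\le8\sqrt k\ \text{ otherwise}.$$

Each set corresponds to a hyperplane of $\mathbb F_q^{11}$. Its vectors describe possible restrictions of a polynomial encoding of a satisfying assignment. Restrictions that agree on the intersection of their hyperplanes have inner product $1/q$. Those that disagree have inner product at most $d/q^2$. For an unsatisfiable formula, we show that any selection contains only $O(kq)$ agreeing pairs. Choosing $q\approx\sqrt{kd}$ gives a gap of order $(k/d)^{1/4}$, which mirrors the ratio $(L/s)^{1/4}$ in Theorem 3.2.

Appendix B proves Theorem 3.6. The other proofs are in Appendix A.

## 4 RELATED WORK

**Computing credal summaries.** Chau et al. (2025) introduced MMI within a framework that covers Lipschitz and kernel test functions. González-García et al. (2026) measure epistemic uncertainty by half the diameter of a credal set in an integral probability metric. By (2), our bounds apply to the kernel case of their measure. The algorithms of Chau et al. (2026), and those of Vu et al. (2026) for upper entropy, concern summaries that do not use label geometry. We know of no earlier hardness result for MMI on conformal cores.

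**Maximising Euclidean norms.** When each $S_i$ is a pair $\{\pm v_i\}$, $V^2$ can be approximated within $\pi/2$ (Nesterov, 1998), and improving this constant is NP-hard (Briët et al., 2017). Bhattiprolu et al. (2021) relate quadratic maximisation over general convex bodies to their geometry. For $k$-sparse PCA, Chan et al. (2016) obtain ratio $\sqrt k$ in the quadratic objective by trying single columns, which is the analogue of our case $s=1$. They also identify positive semidefiniteness as an obstacle to strong hardness results. Our analysis for general $s$ uses Maurey's sampling argument (Pisier, 1981).

**Agreement tests.** The closest lower bound we know is that of Dinur and Manurangsi (2018). Under ETH, they rule out polynomial-time ratio $k^{1-o(1)}$ for binary constraint problems with $k$ variables, using agreement among $k$ large subsets. Their objective is not a squared norm, and Theorem 3.2 shows that so large a gap cannot carry over to $V^2$. Theorem 3.6 supplies a Euclidean construction with the optimal exponent.

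It borrows several tools. Consistency graphs and the gluing of polynomials come from Raz and Safra (1997), and vector-valued encodings from Guruswami et al. (2024). We route through intermediate nodes as in Valiant and Brebner (1981), and describe the network algebraically as in Polishchuk and Spielman (1994). Certificates of vanishing on a grid appear in Alon (1999) and Ben-Sasson and Sudan (2008). Our edge count is of the induced Turán type studied by Loh et al. (2018). The passage from comparison to decision follows Selman (1979).

## 5 WHAT DOES THE LOWER BOUND RULE OUT?

**Comparison of resources.** The table collects the ratios for kernel MMI. The lower bounds in the middle two rows assume ETH.

| Resources | Attainable ratio | Lower bound on the ratio |
|---|---|---|
| Contour and IHDR diameters | $2\sqrt L$ | $\sqrt{L-2}/8$ |
| Polynomial time | $3L^{1/4}$ | not $o(L^{1/4}/\log L)$ |
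| Time $K^{L^a}$, $0<a\le1/3$ | $O(L^{(1-a)/4})$ | $L^{(1-a)/4-o(1)}$ |
| Time $K^{O(L/\varepsilon)}$ | $1+\varepsilon$ | — |

**Surrogate scores.** Selective prediction and shift detection use only the order of the scores. One might therefore hope for an efficient score that orders inputs as kernel MMI does without estimating its value. Corollary 3.4 excludes this, even if the score may misorder all pairs whose values lie within a fixed constant factor.

**Scope.** The bounds are asymptotic and concern the worst case. The hard instances have many more labels than calibration examples, high-dimensional features, and distances spread over many scales. Their MMI is small relative to the diameter of the label space, as the additive guarantee in Theorem 3.2 shows it must be. We make no claim of difficulty on standard benchmarks.

## 6 SUMMARY AND DISCUSSION

Nested regions make total-variation MMI explicit and determine Lipschitz MMI within a factor of two. For kernels, the $\Theta(\log n)$ scales of conformal p-values interact, and under ETH the best polynomial-time ratio is $(\log n)^{1/4-o(1)}$. A quadratic-time algorithm attains this exponent.

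The trade-off remains open for ratios below $L^{1/6}$. At a constant ratio, our bounds place the exponent of $K$ between $\Omega(\sqrt L/(\log L)^4)$ and $O(L)$.

## A PROOFS AND DERIVATIONS

### A.1 Encoding by scales

**Lemma 3.5 (recalled).** The encoded core satisfies $V/2\le(n+1)M\le2V+2$.

*Proof.* Write $p_i=2^{k-i}/(n+1)$. These are admissible p-values because $2^k<n+1$.

*Lower estimate.* Let $v_1,\dots,v_k$ attain $V$. The intervals $[p_i/2,p_i)$ are disjoint. If $v_i\ne0$, let $y_t$ be its label on the $i$th interval. Put $y_t=y^\star$ elsewhere and $y'_t=y^\star$ everywhere. The integral in (2) is then $\sum_iv_i/(2(n+1))$.

*Upper estimate.* Let $h=\langle w,\phi(\cdot)\rangle$ with $\|w\|\le1$. Then
$$\max_{C_t}h\le\mathbf 1\{t<\tfrac1{n+1}\}+\sum_{i=1}^k\mathbf 1\{t<p_i\}\,2^{i-k}\max_{v\in S_i\cup\{0\}}\langle w,v\rangle .$$
The right side has integral at most $(V+1)/(n+1)$. Add the same bound for $-h$ and apply (1). ∎

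### A.2 Integrated diameter

**Proposition 3.1 (recalled).** The path of diameters gives ratio $2$ for Lipschitz tests and ratio $2\sqrt L$ for kernels. For kernels it cannot give a ratio below $\sqrt{L-2}/8$.

*Proof.* The upper bounds in (a) and (b) follow from (1), since $\operatorname{osc}_{C_t}h\le\operatorname{diam}C_t$.

*Lipschitz tests.* If the metric is $\varrho$, the induced distance is $\min\{1,\varrho\}$. By the triangle inequality, $h=\min\{1,\varrho(\cdot,y^\star)\}$ satisfies $\operatorname{osc}_{C_t}h\ge\frac12\operatorname{diam}C_t$ for every $t$.

*Kernels.* For $1\le j\le L$, let $G_j=\{y:\pi_x(y)\ge2^{1-j}\}$ and $\Delta_j=\operatorname{diam}G_j$. Note that $G_L=\mathcal Y$. Put $J_j=[2^{-j},2^{1-j})$ for $j<L$ and $J_L=[0,2^{1-L})$. For $t\in J_j$,
$$G_j\subseteq C_t\subseteq G_{\min\{j+1,L\}}.$$
Since $|J_j|=2|J_{j+1}|$ for $j\le L-2$ and $|J_{L-1}|=|J_L|$, we obtain $W\le2\sum_j|J_j|\Delta_j$.

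On each $J_j$, take $(y_t,y'_t)$ to be a farthest pair of $G_j$, ordered by an independent fair coin. The expected squared norm in (2) is $\sum_j|J_j|^2\Delta_j^2$, so this sum is at most $M^2$. Cauchy–Schwarz gives $W\le2\sqrt L\,M$.

*The example.* Apply Lemma 3.5 twice, with $S_i=\{\pm e_1\}$ and with $S_i=\{\pm e_i\}$, where the $e_i$ are orthonormal. The contours coincide. In both cases, a region whose last included scale is $i$ has diameter $2^{i-k+1}$. The values of $V$ are $k$ and $\sqrt k$. Hence the two values of $M$ have ratio at least $(k/2)/(2\sqrt k+2)\ge\sqrt k/8$. ∎

### A.3 The algorithm

**Theorem 3.2 (recalled).** With $O(s(2K)^{s+1})$ operations one attains $R^2=1+\min\{8\sqrt{L/s},64L/s\}$, and additive error $8/\sqrt s$ when $\kappa\le1$.

*Proof.* *Construction.* Put $\psi(y)=\phi(y)-\phi(y^\star)$. If all these vectors vanish, return zero. For $\psi(y)\ne0$, let $\lambda_y$ be the integer power of two with $\|\psi(y)\|\le\lambda_y<2\|\psi(y)\|$, and set $e_y=\psi(y)/\lambda_y$. For $\psi(y)=0$, set $\lambda_y=0$ and $e_y=0$. Define
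$$T=2\int_0^1\max_{y\in C_t}\lambda_y\,dt,\qquad G(w)=\int_0^1\operatorname{osc}_{C_t}\langle w,\psi(\cdot)\rangle\,dt .$$
Let $X$ be the largest value of $G(w)/\|w\|$ over nonzero sums $w$ of $s$ vectors from $\{\pm e_y\}$, with repetition allowed. Return
$$\widehat M=\max\{X,\ T/(8\sqrt L)\}.$$
Equation (1) gives $X\le M$. Proposition 3.1 gives $T\le4W\le8\sqrt L\,M$. Hence $0<\widehat M\le M$.

*Accuracy.* Let $u=\int_0^1(\psi(y_t)-\psi(y_t'))\,dt$ attain (2). It is a nonnegative combination of the vectors $\pm e_y$ with total weight at most $T$. Since $e_{y^\star}=0$, some random element of $\{\pm e_y\}$ has mean $u/T$. Let $w$ be the sum of $s$ independent copies. Then
$$\mathbb E\langle u,w\rangle=\frac{sM^2}{T},\qquad \mathbb E\|w\|^2\le s+\frac{s^2M^2}{T^2}.$$
Every realisation satisfies $\langle u,w\rangle\le G(w)\le X\|w\|$. Taking expectations and squaring yields
$$M^4\le X^2\,(T^2/s+M^2). \tag{3}$$
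Put $\rho=M^2/\widehat M^2\ge1$. Substituting $X\le\widehat M$ and $T^2\le64L\widehat M^2$ gives $\rho(\rho-1)\le64L/s$. The left side dominates both $\rho-1$ and $(\rho-1)^2$, which proves the ratio.

Equation (3) also gives $(M-X)^2\le M^2-X^2\le T^2/s$. If $\kappa\le1$, then $T\le4W\le8$, which proves the additive bound.

*Computational cost.* There are at most $(2K)^s$ candidates $w$. For each, the values $\langle w,\psi(y)\rangle$ and $\|w\|^2$ take $O(sK)$ operations on the kernel matrix. Running maxima and minima along the sorted contour give $G(w)$ in $O(K)$ operations. All comparisons can be made between squares, which are rational. ∎

### A.4 The lower bound

**Theorem 3.3 (recalled).** Under ETH, $R$-ranking is impossible in time $O(K^{cE})$ once $E\ge1/c$.

*Proof.* *Parameters.* By taking $c$ small, we may assume that $E$ exceeds any absolute constant. The same then holds for $L$ and $L/R^2$. Put $k=L-2$. By Bertrand's postulate, choose a prime $q$ with
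$$\frac{k}{2(42R)^2}<q\le\frac{k}{(42R)^2}.$$
For an absolute constant $c_1>0$,
$$d^*:=\min\big\{q^2/k,\ \sqrt{q/\log q}\big\}\ge c_1E(\log L)^3 .$$
Choose $d\in(d^*/2,d^*]$ of the form $44\sigma$ with $\sigma\ge2$ a power of two. Theorem 3.6 applies. Since $q\le L$, it runs in time $O_n(2^{C_1N/E})$ for an absolute constant $C_1$.

*Comparing two formulas.* Apply Theorem 3.6 to two formulas with at most $N$ clauses each. Form one label space containing $y^\star$ and the labels that Lemma 3.5 creates for both. For each formula, define a contour that gives its own labels the p-values of that lemma and gives the other formula's labels the value $1/(n+1)$. Section 2.1 realises both contours with one calibration set. All features and kernel entries have bit length $O_n(1)$.

By Lemma 3.5, the contour of a satisfiable formula has
$$(n+1)M\ge\frac{k}{2\sqrt q}\ge21R\sqrt k,$$
while that of an unsatisfiable formula has
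$$(n+1)M\le16\sqrt k+2\le18\sqrt k.$$
If exactly one formula is satisfiable, an $R$-ranking algorithm therefore selects it.

*Deciding satisfiability.* Given a formula, set one variable in both ways, compare the two resulting formulas, and keep the selected one. This step preserves satisfiability. After at most $3N$ steps, we check the resulting assignment.

Every call has $K=O_n(2^{C_1N/E})$ labels. Suppose ranking takes time $O(K^{cE})$. Since $1/E\le c$, the total time, including construction of the kernel matrices, is $O_n(2^{C_2cN})$ for an absolute constant $C_2$. This contradicts ETH when $c<\delta/C_2$.

*The Gaussian kernel.* Embed $y$ at $\eta\phi(y)$, where $\eta=1/(3(n+1))$. Let $M_{\mathrm G}$ be the MMI for the kernel $e^{-r(y,y')}$, where
$$r(y,y')=\tfrac12\eta^2\|\phi(y)-\phi(y')\|^2\le2\eta^2 .$$
Let $\nu$ be the difference of two members of the core. It has total mass zero and $\|\nu\|_1\le2$. Using $|e^{-r}-1+r|\le r^2/2$, we get
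$$\Big|\sum_{y,y'}\nu_y\nu_{y'}e^{-r(y,y')}-\eta^2\Big\|\sum_y\nu_y\phi(y)\Big\|^2\Big|\le8\eta^4 .$$
Maximising over $\nu$ gives $|M_{\mathrm G}/\eta-M|\le\sqrt8\,\eta<1/(n+1)$. So $(n+1)M_{\mathrm G}/\eta$ is at least $20R\sqrt k$ in the satisfiable case and at most $19\sqrt k$ otherwise. The same argument applies. ∎

*Proof of Corollary 3.4.* In (a), $E\to\infty$ as $n\to\infty$. Fix $n$ for which $cE$ exceeds both one and the exponent of the proposed algorithm, and apply Theorem 3.3.

In (b), the condition $\theta\ge1/6$ gives $E=L^{1-4\theta}/(\log L)^4$, which proves the lower bound. Theorem 3.2 with $s=\lceil64L/(R^2-1)^2\rceil$ gives the upper bound. ∎

## B THE GAP CONSTRUCTION: POLYNOMIALS ON HYPERPLANES

This appendix proves Theorem 3.6. Its hypotheses imply that $q$ is odd, $4d<q$ and $k\le q^2$. Degree always means total degree.

We use the Schwartz–Zippel lemma: a nonzero polynomial of degree $D$ over $\mathbb F_q$ vanishes on at most a fraction $D/q$ of its domain. In particular, a polynomial of degree at most $4d$ that vanishes at every point of an affine subspace restricts to the zero polynomial there.

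### B.1 Routing the formula on a grid

Let $Z=\{0,\dots,\sigma-1\}^{11}\subset\mathbb F_q^{11}$, and write $m=|Z|=2^\beta$. Binary expansion identifies $Z$ with the $\beta$-dimensional hypercube. Let $\Gamma$ consist of $0$ and the $\beta$ vectors $2^je_i$, where $0\le j<\log\sigma$ and $e_1,\dots,e_{11}$ is the standard basis. Every hypercube edge has the form $\{a,a+\gamma\}$ with $\gamma\in\Gamma$.

**Lemma B.1.** For some $B=O(\beta N/m+\beta m^2)$, one can construct in time $O_q(N^{O(1)})$ polynomial maps $\Phi_a:(\mathbb F_q^B)^\Gamma\to\mathbb F_q^B$, $a\in Z$, of degree at most three, with the following property. The formula is satisfiable if and only if some function $X:\mathbb F_q^{11}\to\mathbb F_q^B$ satisfies
$$\Phi_a\big((X(a+\gamma))_{\gamma\in\Gamma}\big)=0\quad\text{for all }a\in Z. \tag{4}$$
These equations depend only on the values of $X$ on $Z$.

*Proof.* *Equations.* Introduce an unknown $\xi$ for each occurrence of a variable. For each clause, form the product of the factors $1-\xi$ for its positive literals and $\xi$ for its negative literals, and require it to vanish. Link consecutive occurrences of each variable by equalities. A satisfying assignment solves this system. Conversely, a solution over $\mathbb F_q$ yields a satisfying assignment by declaring a variable true exactly when its value is one.

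*Routing.* Place at most $\lceil N/m\rceil$ clauses, with their unknowns, at each node of $Z$. Orient each equality from the earlier occurrence to the later one. Let $r_{ab}$ count the equalities from node $a$ to node $b$. All row and column sums of $(r_{ab})$ are at most $3\lceil N/m\rceil$.

Assign an intermediate node to each equality, so that each node receives at most $\lceil r_{ab}/m\rceil$ of those from $a$ to $b$. The *bit-fixing path* between two nodes corrects their differing bits from left to right. Replace each equality by a chain of equalities along the bit-fixing paths to and from its intermediate node, with a fresh unknown at each visit to a node.

*Load.* Each of the $m^2$ bit-fixing paths is used at most $2(3\lceil N/m\rceil/m+m)$ times. Each node lies on at most $(\beta+1)m$ of these paths, because the position after processing $j$ bits determines $\beta$ of the $2\beta$ endpoint bits. Thus each node holds $O(\beta N/m+\beta m^2)$ unknowns.

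Each unknown appears in at most three equations. Each equation involves either one node $a$ or one edge $\{a,a+\gamma\}$, and we attach it to $a$. Pad so that every node has $B$ unknowns and $B$ equations. Let $X(a)$ list the unknowns at $a$, and let $\Phi_a$ list the equations. ∎

### B.2 Polynomial identities

Let $\chi_a$ be the product Lagrange polynomial that equals one at $a$ and zero on $Z\setminus\{a\}$. Its degree is at most $11\sigma=d/4$. Define
$$\Phi(z,\cdot)=\sum_{a\in Z}\chi_a(z)\Phi_a(\cdot),\qquad g(\xi)=\prod_{j=0}^{\sigma-1}(\xi-j).$$
Let $\Lambda$ be the linear involution of $\mathbb F_q^{11}$ that negates $z_3$ and $z_4$. It will allow a single hyperplane to check relations between shifted values.

A *certificate* is a tuple $F=(P,(Q_\gamma)_{\gamma\in\Gamma},A_1,\dots,A_{11})$ of polynomial maps $\mathbb F_q^{11}\to\mathbb F_q^B$ of degree at most $d$. It is *valid* if the following hold for all $z$:
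$$Q_\gamma(z)=P(\Lambda(z+\gamma))\quad(\gamma\in\Gamma), \tag{5}$$
$$\Phi\big(z,(Q_\gamma(z))_\gamma\big)=\sum_{j=1}^{11}g(z_j)A_j(z). \tag{6}$$
For any certificate, both sides of these equations have degree at most $4d$.

**Lemma B.2.** A valid certificate exists if and only if the formula is satisfiable.

*Proof.* Suppose the certificate is valid. The right side of (6) vanishes on $Z$, so $X=P\circ\Lambda$ satisfies (4).

Conversely, interpolate a solution of (4) on $Z$ by a map $X$ of degree at most $d/4$. Put $P=X\circ\Lambda$ and $Q_\gamma(z)=X(z+\gamma)$, so that (5) holds. The left side of (6) now has degree at most $d/4+3d/4=d$ and vanishes on $Z$.

Divide it successively by $g(z_1),\dots,g(z_{11})$. The quotients $A_j$ have degree at most $d$. The remainder has degree below $\sigma$ in each variable and vanishes on $Z$, so it is zero. ∎

### B.3 Hyperplanes in general position

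Let $\mu_5,\dots,\mu_{11}$ be the seven monomials of degree two or three in two variables. For $i=(u,v)\in\mathbb F_q^2$, define
$$\ell_i(z)=z_1+uz_2+z_3+vz_4+\sum_{j=5}^{11}\mu_j(u,v)z_j,\qquad H_i=\ker\ell_i .$$

*Any four distinct forms $\ell_i$ are linearly independent.* Their coefficients include every monomial of degree at most three in $(u,v)$. A relation $\sum c_i\ell_i=0$ therefore gives $\sum c_ip(i)=0$ for every polynomial $p$ of degree at most three. A product of three affine functions can vanish at any three of the four points and not at the fourth. Hence every $c_i$ is zero.

Since $q$ is odd, $\ell_i$ and $\ell_i\circ\Lambda$ are also independent. Their common kernel is
$$U_i=\Big\{z:\ z_1=-uz_2-\sum_{j=5}^{11}\mu_j(u,v)z_j,\ \ z_3=-vz_4\Big\}. \tag{7}$$

**Lemma B.3.** Put $\tau=25q$. There is a set $I\subseteq\mathbb F_q^2$ of size $k$ with the following property. If a polynomial of degree at most $4d$ vanishes on some translate of $U_i$ for each of at least $\tau$ indices $i\in I$, then it is zero.

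*Proof.* *Choice of $I$.* Sample $k$ points of $\mathbb F_q^2$ uniformly without replacement. A fixed nonzero bivariate polynomial of degree at most $4d$ vanishes at $\tau$ or more of them with probability at most
$$\binom k\tau\Big(\frac{4d}q\Big)^\tau\le\Big(\frac{4ekd}{q\tau}\Big)^\tau\le\Big(\frac{4e}{25}\Big)^\tau<2^{-\tau}.$$
There are at most $q^{(4d+1)^2}\le q^{25d^2}\le2^\tau$ such polynomials. Hence some $I$ contains fewer than $\tau$ zeros of each.

*Reduction to two variables.* Suppose $p\neq0$ has degree at most $4d$ and vanishes on a translate of $U_i$ for every $i\in J\subseteq I$. Its top homogeneous part then vanishes on $U_i$ itself. Write that part as
$$\sum_\alpha w^\alpha p_\alpha(z_1,z_2,z_3,z_4),\qquad w=(z_5,\dots,z_{11}).$$
Choose $\alpha$ with $p_\alpha\ne0$ and $|\alpha|$ minimal, and substitute (7). By minimality, the coefficient of $w^\alpha$ in the result is
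$$p_\alpha(-uz_2,z_2,-vz_4,z_4).$$
For each $(u,v)\in J$, this must be the zero polynomial in $z_2,z_4$.

Now regard $u,v$ as indeterminates. The displayed polynomial is nonzero, because distinct monomials of $p_\alpha$ remain distinct under the substitution. So some monomial in $z_2,z_4$ has a nonzero coefficient in $\mathbb F_q[u,v]$. That coefficient has degree at most $4d$ and vanishes on $J$. By the choice of $I$, $|J|<\tau$. ∎

Fix such an $I$. It does not depend on the formula and can be found by exhaustive search in time $O_q(1)$.

### B.4 Views and their vectors

A *view* on $H_i$ is a tuple $f$ with the shape of a certificate, whose components are polynomial functions on $H_i$ of degree at most $d$. It must satisfy (6) at every $z\in H_i$. For each $\gamma$, it must also satisfy (5) whenever both $z$ and $\Lambda(z+\gamma)$ lie in $H_i$.

Let $v_f$ be $q^{-5}$ times the indicator vector of the graph $\{(z,f(z)):z\in H_i\}$. This is a unit vector because $|H_i|=q^{10}$. For $i\in I$, define
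$$S_i=\{v_f: f\text{ is a view on }H_i\}.$$

Views $f,f'$ on distinct hyperplanes are *compatible* if they agree on the whole intersection, which has $q^9$ points. By Schwartz–Zippel,
$$\langle v_f,v_{f'}\rangle=\frac1q\ \text{ if they are compatible},\qquad 0\le\langle v_f,v_{f'}\rangle\le\frac d{q^2}\ \text{ otherwise}. \tag{8}$$

**Lemma B.4.** Choose at most one view $f_i$ for each $i\in I$, and join compatible views by edges.

(a) Two distinct nonadjacent vertices have at most $d$ common neighbours.

(b) If the graph has a clique of size $\tau$, the formula is satisfiable.

*Proof.* *Common neighbours.* If $i$ and $j$ are nonadjacent, some component of $f_i-f_j$ is a nonzero polynomial on $H_i\cap H_j$ of degree at most $d$. For each common neighbour $r$, it vanishes on $H_i\cap H_j\cap H_r$, so it is divisible by the restriction of $\ell_r$. These restrictions are nonzero and pairwise nonproportional, because any four forms are independent. There can be at most $d$ of them.

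*Gluing a clique.* We show by induction that pairwise compatible views $f_1,\dots,f_r$ are restrictions of one certificate. We work one scalar component at a time, starting from zero.

Suppose $F$ has degree at most $d$ and agrees with $f_1,\dots,f_{r-1}$. On $H_r$, the difference $f_r-F$ is divisible by each of $\ell_1,\dots,\ell_{r-1}$. These restrictions are nonzero and pairwise nonproportional, so
$$f_r-F=\ell_1\cdots\ell_{r-1}\,p\quad\text{on }H_r,$$
where $p=0$ or $\deg p\le d-r+1$. Extend $p$ to $\mathbb F_q^{11}$ by a linear projection onto $H_r$. Then $F+\ell_1\cdots\ell_{r-1}p$ has degree at most $d$ and agrees with all $r$ views.

*Validity.* Glue a clique of size $\tau$ into a certificate $F$, and let $i$ be a member of the clique. Equation (6) holds for $F$ on $H_i\supseteq U_i$. For each $\gamma$, equation (5) holds on
$$\{z:\ell_i(z)=0,\ \ell_i(\Lambda(z+\gamma))=0\}.$$
This set is a translate of $U_i$, since $\ell_i$ and $\ell_i\circ\Lambda$ are independent.

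Apply Lemma B.3 to each component of the difference between the two sides of (5) and (6). All these differences are zero, so $F$ is valid. By Lemma B.2, the formula is satisfiable. ∎

### B.5 Counting compatible pairs

In the next bound the clique size enters additively. This is what keeps the construction sharp when $d$ is a power of $k$.

**Lemma B.5.** Let $\tau\ge d$. Suppose a graph has at most $k$ vertices and no clique of size $\tau$, and any two distinct nonadjacent vertices have at most $d$ common neighbours. Then its degrees sum to at most $2k\tau+3k\sqrt{kd}$.

*Proof.* Consider a vertex of degree $\Delta\ge2\tau$ with neighbourhood $\mathcal N$. Call a member of $\mathcal N$ *heavy* if it is nonadjacent to fewer than $\Delta/4$ other members. Two nonadjacent heavy members would have more than $\Delta/2\ge d$ common neighbours. So the heavy members form a clique, and there are fewer than $\tau\le\Delta/2$ of them.

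It follows that $\mathcal N$ contains at least $\Delta^2/8$ ordered pairs of distinct nonadjacent vertices. Each such pair lies in at most $d$ neighbourhoods. Summing over the vertices of degree at least $2\tau$ gives $\sum\Delta^2\le8dk^2$. By Cauchy–Schwarz, their degrees sum to at most $k\sqrt{8kd}$. The remaining vertices contribute at most $2k\tau$. ∎

### B.6 Proof of Theorem 3.6

*Satisfiable formulas.* Restrict a valid certificate to each $H_i$, $i\in I$. The resulting views are pairwise compatible, so (8) gives
$$V^2\ge k+\frac{k(k-1)}q\ge\frac{k^2}q .$$

*Unsatisfiable formulas.* Choose at most one view for each $i\in I$. By Lemma B.4, their compatibility graph satisfies the hypotheses of Lemma B.5. Using (8), $\tau=25q$ and $kd\le q^2$,
$$\Big\|\sum_iv_{f_i}\Big\|^2\le k+\frac{2k\tau+3k\sqrt{kd}}q+\frac{k^2d}{q^2}\le(1+50+3+1)\,k .$$
Hence $V\le8\sqrt k$.

*Computational cost.* A view has $(\beta+13)B$ scalar components. Each is a polynomial in ten variables with at most $(d+1)^{10}$ coefficients. Since $m=(d/44)^{11}$ and $\beta=O(\log q)$, the logarithm of the number of candidate views on one hyperplane is at most
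$$(\beta+13)B(d+1)^{10}\log q=O\Big(\frac{N(\log q)^3}d\Big)+O_q(1).$$
Each candidate can be checked at all $q^{10}$ points in time $O_q(N^{O(1)})$. We keep only the coordinates that occur in some graph, so the vectors have dimension at most $q^{10}\sum_i|S_i|$. The total time is $O_q(2^{CN(\log q)^3/d})$ for an absolute constant $C$. ∎
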